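# One Subexponential Backbone for the Discovery of All Permutation Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karjol, Kashyap and Prathosh proposed to discover an unknown subgroup $H\le S_n$ with a model $\phi\circ M$, where $M$ is a learnable linear map and $\phi$ is invariant under a fixed group $G$. Their choice of $G$ depends on a family known to contain $H$. We remove this assumption at subexponential cost. We give one explicit permutation group $G$, acting on $2^{O(\sqrt n\log^{5/2}n)}$ coordinates, such that for every $H\le S_n$ some linear $M$ makes the functions $\phi\circ M$ exactly the continuous $H$-invariant functions. A Deep Sets backbone needs at least $n!/2$ coordinates for the same task. We also prove a trade-off between width and the amount of symmetry enforced, and a nearly quadratic lower bound for every permutation backbone.

## 1 INTRODUCTION

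### 1.1 Background

An invariant network is normally designed for a known group. Karjol et al. (2023) observed that a linear layer placed in front of it can change the group. If $\phi$ is $G$-invariant, then the symmetry of $\phi\circ M$ depends on $M$, and $M$ can be trained. We call $G$ the *backbone*, and the number of coordinates it permutes the *width*.

They treat symmetric, cyclic and dihedral subgroups, with a different backbone for each family. They list the need to know the family as a limitation.

### 1.2 Universal Backbones

The natural goal is one backbone that serves all of the $2^{n^2/16+o(n^2)}$ subgroups of $S_n$ (for this count, see Roney-Dougal and Tracey, 2025). To our knowledge, every published construction that covers all subgroups has worst-case size at least $2^{\Omega(n\log n)}$, which is comparable to listing the elements of $S_n$. We ask whether $2^{o(n)}$ is possible.

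### 1.3 Contributions

- We construct one backbone of width $2^{O(\sqrt n\log^{5/2}n)}$ that realizes every $H\le S_n$ exactly, including on inputs with equal coordinates (Theorem 4.10).
- For each $1\le s\le n$, we show that width $2^{O(s\log^4n)}$ realizes a subgroup of index at most $2^{n\log n/s}$ in every $H$.
- To handle large alternating composition factors, we prove a structure theorem for arbitrary permutation groups (Theorem 4.9). We then show that one kind of constraint, a parity together with a cyclic sum, suffices for these factors (Theorem 4.8).
- We show that a universal Deep Sets backbone needs width $n!/2$, and that any universal permutation backbone needs width $\Omega(n^2/\log^2n)$ (Proposition 4.11).

## 2 PRIOR WORK

### 2.1 Permutation Invariant Networks

Zaheer et al. (2017) characterize $S_n$-invariant functions. Maron et al. (2019) and Kicki et al. (2020) give universal networks for any prescribed permutation group, and either can implement $\phi$ below. Maron et al. also identify $A_n$ as an obstruction to networks of low tensor order.

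### 2.2 Automatic Symmetry Discovery

Karjol et al. (2024) combine the symmetric, cyclic and dihedral families, and some of their products, in one architecture. Goel et al. (2026) select a subgroup by giving an $S_n$-equivariant network an auxiliary hypergraph. Exactness can require tensors of order up to $n$, and with ordinary graphs they obtain the $2$-closure of the subgroup. Soleymani et al. (2026) give statistical guarantees for discovering subgroups of bounded index in a known group.

### 2.3 Representing Permutation Groups by Graphs

Every permutation group is induced on an invariant set by the automorphism group of a graph (Bouwer, 1969). The general construction has size at least the order of the group; see Jaffke et al. (2020) for the resulting size problem. Liebeck (1983) proved that a graph with automorphism group $A_n$ has exponential size. Related questions about short definitions of relations are studied by Bulín and Kompatscher (2023).

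We use several ideas from work on graph isomorphism. These are auxiliary automorphisms (Cai et al., 1992), the splitting of alternating actions on small blocks (Babai et al., 1987), and the Unaffected Stabilizer Theorem (Babai, 2016). Our exponent resembles that of the classical coset intersection bound (Babai et al., 1983).

## 3 PRELIMINARIES

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $X=[0,1]^n$. Logarithms have base $2$, and implied constants are absolute.

1. **Actions.** Groups act on the left, and $(g\cdot x)_a=x_{g^{-1}a}$. The orbit of $a$ under $K$ is $Ka$. The group induced on an invariant set $\Delta$ is $K|_\Delta$.
2. **Support.** A group is *supported on* $\Delta$ if it fixes every point outside $\Delta$.
3. **Realization.** A backbone $G\le S_w$ *realizes* $H\le S_n$ if some linear $M:\mathbb R^n\to\mathbb R^w$ satisfies
$$Mx'\in G\cdot Mx\iff x'\in H\cdot x\qquad(x,x'\in X).\tag{1}$$

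If (1) holds, then
$$\{\phi\circ M:\ \phi\text{ continuous and }G\text{-invariant}\}=\{\psi\in C(X):\ \psi\text{ is }H\text{-invariant}\}.$$
Indeed, $M$ embeds the compact space $X/H$ in the metric space $\mathbb R^w/G$, so Tietze's theorem extends each $\psi$. The other inclusion is immediate.

## 4 PROPOSED WORK

### 4.1 Problem statement

We seek a backbone of small width that depends only on $n$ and realizes every $H\le S_n$.

Fix $q\ge1$. Let $R$ be the group of permutations of $[n]\times\mathbb Z_q$ of the form
$$(i,z)\mapsto(\pi i,\ z+z_i),\qquad \pi\in A_n,\qquad z_1+\dots+z_n=0.$$
The wreath product $R\wr S_N$ acts on $D=[N]\times[n]\times\mathbb Z_q$. It permutes the $N$ *cells* $\{j\}\times[n]\times\mathbb Z_q$ and applies an element of $R$ inside each. Our backbone is
$$G_{N,q}=R\wr S_N\quad\text{acting on }\mathbb R^{D\times D},\qquad\text{of width }(Nnq)^2.$$

We use three known theorems.

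**Theorem 4.1** (Maróti, 2002, Theorem 1.1). *A primitive group $P$ of degree $r\ge2$ satisfies one of the following.*

1. *$A_m^k\le P\le S_m\wr S_k$, in the product action on $k$-tuples of $t$-subsets of $[m]$, so that $r=\binom mt^k\ge m^k$.*
2. *$P$ is one of $M_{11},M_{12},M_{23},M_{24}$.*
3. *$|P|<r^{1+\lfloor\log r\rfloor}$.*

**Theorem 4.2** (Babai, 2016, Theorem 1.3.1(a)). *Let $K\le S_n$ map onto $A_m$, where $m>\max\{8,2+\log n\}$. Call a point unaffected if its stabilizer also maps onto $A_m$. Then the pointwise stabilizer of all unaffected points maps onto $A_m$.*

**Theorem 4.3** (Dixon and Mortimer, 1996, Theorem 5.2A). *For $m\ge9$, a proper subgroup of $A_m$ of index less than $\binom m2$ is the stabilizer of a point.*

### 4.2 Gadgets

We first reduce realization to a finite problem. A *gadget* consists of a finite set $V$, a list of unary and binary relations on $V$, and a set of *gates*. The gates are injections $\iota:[n]\times\mathbb Z_q\to V$ with disjoint images.

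An *automorphism* is a permutation $\alpha$ of $V$ that preserves each relation and respects the gates. The latter means that for every gate $\iota$, there are a gate $\iota'$ and $r\in R$ with $\alpha\iota=\iota'r$. To *pin* a vertex is to add its singleton as a relation.

A gadget *defines* $\Gamma\le\operatorname{Sym}(\Delta)$ if $\Delta\subseteq V$ avoids the gates, $\Delta$ is invariant under all automorphisms, and the automorphisms induce exactly $\Gamma$ on $\Delta$. Let $\sigma(\Gamma)$ be the least possible $|V|$.

**Lemma 4.4.** *If $H\le S_n$ and $\sigma(H)\le N$, then $G_{N,q}$ realizes $H$.*

*Proof.* Take a gadget for $H$ with at most $N$ vertices. Assign a separate cell of $D$ to each gate and to each vertex outside the gates. Define a map $p$ from the used cells to $V$. On the cell of a gate $\iota$, put $p(j,i,z)=\iota(i,z)$. On the cell of a vertex $v$, put $p=v$.

Give each $(u,u')\in D^2$ a positive integer colour $\kappa(u,u')$. It records the kinds of the two cells (gate, vertex or unused) and the relations satisfied by $p(u)$, $p(u')$ and $(p(u),p(u'))$. By the definition of the wreath product, every colour-preserving element of $G_{N,q}$ induces an automorphism of the gadget through $p$. Every automorphism arises in this way.

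Let $\ell(x)=\sum_ax_a$, and define
$$(Mx)_{u,u'}=2\kappa(u,u')\,\ell(x)+\begin{cases}x_{p(u)}&\text{if }u=u'\text{ and }p(u)\in[n],\\0&\text{otherwise.}\end{cases}$$
If a colour-preserving $g$ induces $h$ on $[n]$, then $g\cdot Mx=M(h\cdot x)$. This proves one direction of (1).

Conversely, suppose $Mx'=g\cdot Mx$. The sum of the entries of $Mx$ is a fixed positive multiple of $\ell(x)$, so $\ell(x)=\ell(x')$. If this value is $0$, then $x=x'=0$. Otherwise, since $0\le x_a\le\ell(x)$,
$$\kappa(u,u')=\left\lfloor\frac{(Mx)_{u,u'}}{2\ell(x)}\right\rfloor,$$
and the same holds for $x'$. Thus $g$ preserves colours and induces some $h\in H$. Comparing diagonal entries gives $x'=h\cdot x$. ∎

Gadgets can be combined in two ways. The second is the usual construction of an induced action.

**Lemma 4.5.**

1. *Let $\Gamma_i\le\operatorname{Sym}(\Delta_i)$, for $i=1,2$, both preserve $\Delta_1\cap\Delta_2$. Let $\Gamma$ consist of the permutations of $\Delta_1\cup\Delta_2$ that restrict to an element of $\Gamma_i$ on each $\Delta_i$. Then $\sigma(\Gamma)\le\sigma(\Gamma_1)+\sigma(\Gamma_2)$. Restricting a group to an invariant set does not increase $\sigma$.*
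2. *Let $\Gamma,J\le\operatorname{Sym}(\Delta)$ and $r=[J:J\cap\Gamma]$. There is a group $\Gamma'$ with $J\le\Gamma'\subseteq J\Gamma$ and $\sigma(\Gamma')\le2r\,\sigma(\Gamma)$. In particular,*
$$\sigma(J)\le2[J:\Gamma]\,\sigma(\Gamma)\qquad\text{if }\Gamma\le J.\tag{2}$$

*Proof.* For the first part, take two gadgets that meet exactly in $\Delta_1\cap\Delta_2$. Keep all their relations and gates, and add their vertex sets as unary relations. Restriction to an invariant set needs no change of gadget.

For the second part, let $V$ define $\Gamma$. Let $t_1=1,t_2,\dots,t_r$ represent the left cosets of $J\cap\Gamma$ in $J$. Use the vertex set $\Delta\sqcup([r]\times V)$, which has at most $2r|V|$ elements. Replace each relation of $V$ by the union of its $r$ copies, and keep the gates of all copies. Add the unary relation $\Delta$, the relation of lying in the same copy, and the attaching relation
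$$\{(t_ia,(i,a)):\ i\in[r],\ a\in\Delta\}.$$
Let $\Gamma'$ be the group this gadget defines on $\Delta$.

Given $h\in J$, write $ht_i=t_{i'}\gamma_i$ with $\gamma_i\in J\cap\Gamma$. Map copy $i$ to copy $i'$ by an automorphism of $V$ that extends $\gamma_i$. Together with $h$, these maps form an automorphism. Hence $J\le\Gamma'$.

Conversely, any automorphism maps copy $1$ to some copy $i$ by an automorphism of $V$, which induces some $\gamma\in\Gamma$. The attaching relation forces its action on $\Delta$ to be $t_i\gamma$. ∎

### 4.3 Links and small orbits

To define a group $K\le\operatorname{Sym}(\Delta)$, we start from a homomorphism of a free group onto $K$. We change it in small steps into the trivial homomorphism, and record each step by a gadget.

Let $F$ be a free group and let $\rho,\rho':F\to K$ be homomorphisms. A *link* between them is a group $\Gamma\le\operatorname{Sym}(\Delta)\times\operatorname{Sym}(\Delta)$, acting on two copies of $\Delta$, such that

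- $(\rho(f),\rho'(f))\in\Gamma$ for all $f\in F$, and
- $g'\in KgK$ for all $(g,g')\in\Gamma$.

For $C\trianglelefteq K$, let $\lambda_K(C)$ be the least number such that any two homomorphisms from a free group to $K$ that agree modulo $C$ have a link with $\sigma(\Gamma)\le\lambda_K(C)$.

Call a positive function $\lambda$ on the normal subgroups of a finite group *admissible* if
$$\lambda(BC)\le\lambda(B)+\lambda(C),\qquad\text{and}\qquad\lambda(C)\le2[C:B]\,\lambda(B)\ \text{ whenever }B\le C.$$

**Lemma 4.6.** *The function $\lambda_K$ is admissible. Moreover, $\lambda_K(1)\le2|\Delta|$ and $\sigma(K)\le\lambda_K(K)$.*

*Proof.* A directed perfect matching defines the group of all pairs $(g,g)$. This links equal homomorphisms, so $\lambda_K(1)\le2|\Delta|$.

Let $B\le C$, and let $\rho,\rho'$ agree modulo $C$. Let $F_0$ be the subgroup on which they agree modulo $B$. Its left cosets are the fibres of
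$$f\mapsto\rho(f)\rho'(f)^{-1}B\in C/B,$$
so $[F:F_0]\le[C:B]$. By the Nielsen–Schreier theorem, $F_0$ is free. Hence the restrictions to $F_0$ have a link $\Gamma$ with $\sigma(\Gamma)\le\lambda_K(B)$.

Apply Lemma 4.5(2) with $J=\{(\rho(f),\rho'(f)):f\in F\}$, noting that $[J:J\cap\Gamma]\le[C:B]$. Multiplication by $J\le K\times K$ preserves the double coset condition. The resulting group $\Gamma'$ is therefore a link, and $\lambda_K(C)\le2[C:B]\lambda_K(B)$. In particular, $\lambda_K$ is finite.

Now let $\rho,\rho'$ agree modulo $BC$. For each free generator $f$, write $\rho'(f)=\rho(f)b_fc_f$ with $b_f\in B$ and $c_f\in C$. Set $\rho''(f)=\rho(f)b_f$. Then $\rho,\rho''$ agree modulo $B$, and $\rho'',\rho'$ agree modulo $C$. Glue their links along the middle copy of $\Delta$ and restrict to the outer copies. This is a link, so Lemma 4.5(1) gives $\lambda_K(BC)\le\lambda_K(B)+\lambda_K(C)$.

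Finally, link a surjection $F\to K$ to the trivial homomorphism, and pin every point of the second copy. The group defined on the first copy contains $K$. Each of its elements $g$ satisfies $1\in KgK$, so it equals $K$. ∎

**Lemma 4.7.** *Let $L$ be a permutation group of degree at most $d$ whose orbits have size at most $b$, where $b,d\ge2$. Every admissible function on $L$ satisfies*
$$\lambda(L)\le d^{\,O(b\log b)}\lambda(1).$$
*In particular, $\sigma(L)\le d^{\,O(b\log b)}$.*

*Proof.* We may assume $b\le d$. Let $L_j$ be the groups induced on the orbits. For a tuple $\mathbf C$ of normal subgroups $C_j\trianglelefteq L_j$, put $L(\mathbf C)=L\cap\prod_jC_j$. Define $f_0=1$ and $f_i=2d\cdot2^{2^i}f_{i-1}^2$. We claim that
$$\lambda(L(\mathbf C))\le f_i\,\lambda(L(\mathbf B))\quad\text{if }B_j\le C_j\text{ and }[C_j:B_j]<2^{2^i}\text{ for all }j.$$

For $i=0$ the tuples are equal. For $i\ge1$, take an unrefinable chain of normal subgroups of $L_j$ from $B_j$ to $C_j$. Let $B_j'$ be its last term with $[B_j':B_j]<2^{2^{i-1}}$. Let $C_j'$ be the next term, or $C_j$ if there is none. Then $[C_j:C_j']<2^{2^{i-1}}$. Induction applies to $(\mathbf B,\mathbf B')$ and to $(\mathbf C',\mathbf C)$.

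It remains to treat $W=L(\mathbf C')/L(\mathbf B')$. This group embeds $L$-equivariantly in the product of the groups $W_j=C_j'/B_j'$. No $W_j$ has a nontrivial proper $L$-invariant subgroup.

Choose a minimal index set $I$ such that $W\to\prod_{j\in I}W_j$ is injective. For $j\in I$, the kernel of the projection to the coordinates $I\setminus\{j\}$ is nontrivial and $L$-invariant, and it embeds in $W_j$. It therefore maps onto $W_j$. Thus $W$ is a product of at most $d$ subgroups, each $L$-invariant and of order less than $2^{2^i}$. Admissibility gives
$$\lambda(L(\mathbf C'))\le2d\cdot2^{2^i}\lambda(L(\mathbf B')),$$
which proves the claim.

The recurrence gives $\log f_i\le2^i(i+\log 2d)$. Take the least $i$ with $2^{2^i}>b!$. Then $2^i\le2b\log b$ and $i=O(\log d)$. The claim with $B_j=1$ and $C_j=L_j$ proves the first statement. The second follows from Lemma 4.6. ∎

### 4.4 Large alternating actions

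The gates are used for groups that permute many small blocks by an alternating group. The first step of the next proof is a version of the splitting result of Babai et al. (1987), proved with a classical commutator argument.

**Theorem 4.8.** *Let a permutation group $E$ preserve a partition of its domain into $m$ blocks of size $y$, where $4y+4\le m\le n$ and $y!$ divides $q$. Let $U\trianglelefteq E$ induce $A_m$ on the blocks. Then $U$ has a subgroup $T$ with*
$$[E:T]\le2nq^2\qquad\text{and}\qquad\sigma(T)\le3nq^2.$$

*Proof.* **Step 1: an alternating subgroup.** By Bertrand's postulate, there is an odd prime $p$ with $y<p\le2y+1$. The kernel of the action on blocks has order prime to $p$. Taking a suitable power of a lift, we see that every $p$-cycle of blocks is induced by an element of $U$ of order $p$. Since $p>y$, this element fixes all other blocks pointwise.

Let $1,i,j$ be distinct blocks. As $2p-1\le m$, we can choose two such elements $g,h$ whose supports meet exactly in block $1$, with $g$ sending block $1$ to $i$ and $h$ sending it to $j$. Direct evaluation shows that $ghg^{-1}h^{-1}$ is the product of the $3$-cycles $(a,ga,ha)$, over all $a$ in block $1$.

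Let $m'$ be the odd member of $\{m-1,m\}$. Apply this construction to the triples $(1,2,3),(1,4,5),\dots,(1,m'-1,m')$. The resulting elements identify blocks $2,\dots,m'$ with block $1$. We may therefore write the domain as $[m]\times Y$ so that these elements change only the first coordinate. They generate a subgroup $A\le U$ that acts as $A_{m'}$ on that coordinate. Note that $m'\ge7$.

**Step 2: the kernel.** Let $B$ consist of the elements of $E$ that preserve every block and, if $m'<m$, fix block $m$ pointwise. View $B$ inside $\operatorname{Sym}(Y)^{m'}$, and let $C=B\cap U$. Both groups are normalized by $A$, and $|E|\le m!\,y!\,|B|$. Put
$$Z=\{z\in\operatorname{Sym}(Y):\ (z,z^{-1},1,\dots,1)\in C\}.$$

Suppose $c=(c_1,c_2,c_3,1,\dots,1)\in C$. Multiplying $c$ by the inverse of its conjugate under $(1\,4)(5\,6)$ gives $(c_1,1,1,c_1^{-1},1,\dots,1)$. Since $A$ is $2$-transitive on $[m']$, we get $c_1\in Z$. Hence $Z$ is the set of first coordinates of the elements of $C$ supported on blocks $1,2,3$. In particular, $Z$ is a group.

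For $g\in B$, let $g'=(g_2,g_3,g_1,g_4,\dots)$, a conjugate of $g$ under $A$. Since $U$ is normal, $g^{-1}g'\in C$. This element is supported on blocks $1,2,3$, so $g_1^{-1}g_2\in Z$. Applying this to conjugates of $g$ under $A$ gives $g_1^{-1}g_i\in Z$ for every $i$. Thus
$$|B|\le y!\,|Z|^{m'-1}.$$

The commutator of $(z,z^{-1},1,\dots)$ and $(z',1,z'^{-1},1,\dots)$ is $([z,z'],1,\dots,1)$. Elements of $C$ with $z$ in position $1$ and $z^{-1}$ in position $i$ can be used to clear all coordinates but the first. It follows that $C$ contains
$$Z_0=\{(z_i)\in Z^{m'}:\ z_1\cdots z_{m'}\in[Z,Z]\}.$$
Set $T=Z_0A\le U$. Then $|T|\ge|Z|^{m'-1}m'!/2$, so $[E:T]\le2m(y!)^2\le2nq^2$.

**Step 3: a gadget for $T$.** Take the vertices $[m]\times Y$ and $[m']\times Z$. Add one gate $\iota_\chi$, on new vertices, for each homomorphism $\chi:Z\to\mathbb Z_q$, including the trivial one. Use the following relations:

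- the relation of having the same first coordinate, on $[m']\times Z$;
- for each $a\in Y$, the relation joining $(i,z)$ to $(i,za)$;
- for each $\chi$, the relation joining $(i,z)$ to $\iota_\chi(i,\chi(z))$.

Pin all vertices of blocks and gate rows with index $i>m'$.

An automorphism sends $(i,1)\in[m']\times Z$ to $(\pi i,z_i)$, for some $\pi\in S_{m'}$ and $z_i\in Z$. The second family of relations then forces $(i,a)\mapsto(\pi i,z_ia)$ and $(i,z)\mapsto(\pi i,z_iz)$. The third forces it to send row $i$ of $\iota_\chi$ to row $\pi i$ of the same gate, with shift $\chi(z_i)$.

The gate conditions now say exactly that $\pi$ is even and $\sum_i\chi(z_i)=0$ for all $\chi$. Since $|Z|$ divides $q$, these homomorphisms separate the elements of $Z/[Z,Z]$. So the automorphism induces an element of $T$. Conversely, the same formulas extend every element of $T$ to an automorphism.

There are at most $|Z|\le q$ gates. The gadget therefore has at most $nq+nq+nq^2\le3nq^2$ vertices. ∎

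### 4.5 Arbitrary subgroups

We next show that, up to a controlled index, every permutation group is assembled from the two cases above.

**Theorem 4.9.** *Let $H\le S_n$ and $1\le s\le n$. There is $K\le H$ of index at most $2^{n\log n/s}$ with a factorization*
$$K=QU_1\cdots U_e,\qquad 0\le e\le n.$$
*Here $Q$ is a subgroup whose orbits have size $O(s\log^2n)$. Each $U_j$ is normal in $K$ and is supported on a $K$-invariant set $\Delta_j$ for which one of the following holds.*

*(a) The group $K|_{\Delta_j}$ has a subgroup of index $2^{O(s\log^2n)}$ whose orbits have size at most $2s\log n$.*

*(b) The group $K$ preserves a partition of $\Delta_j$ into $m$ blocks of size $y\le2s\log n$, where $m\ge4y+4$, and $U_j$ induces $A_m$ on the blocks.*

*Proof.* **Step 1: the subgroup $K$.** For $L\le S_n$, let $\Phi(L)=\sum_{a\in[n]}\log|La|$. Choose $K\le H$ minimizing $s\log[H:K]+\Phi(K)$. Comparison with $H$ gives $s\log[H:K]\le n\log n$.

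If $L\trianglelefteq K$, minimality gives $\Phi(K)-\Phi(L)\le s\log[K:L]$. The group $L$ divides each $K$-orbit into parts of equal size. Hence
$$\sum_{\substack{O\text{ a }K\text{-orbit}\\L\text{ intransitive on }O}}|O|\ \le\ s\log[K:L].\tag{3}$$

For each $K$-orbit $O$ with $|O|>1$, choose a system of at least two blocks on which $K$ induces a primitive group $P_O$. Applying (3) to the kernel gives $|O|\le s\log|P_O|$.

In the first case of Theorem 4.1 we have $m^k\le n$, so $k\le\log n$ and $\log|P_O|\le m\log n+k\log k$. Call $O$ *large* if this case holds with $m>8+2\log n$. Every other orbit has size $O(s\log^2n)$. For a large orbit,
$$m>2k,\qquad\log|P_O|\le2m\log n,\qquad m^k\le|O|\le2sm\log n.\tag{4}$$

Let $L_1,\dots,L_e$ be the distinct kernels arising from large orbits. For each $j$, fix an embedding
$$A_{m_j}^{k_j}\le K/L_j\le S_{m_j}\wr S_{k_j},$$
and let $K_j$ be the preimage of $A_{m_j}^{k_j}$ in $K$. A nontrivial normal subgroup of a primitive group is transitive, so $K$ permutes the simple factors of $K_j/L_j$ transitively. Thus $K_j/L_j$ is minimal normal in $K/L_j$, and its centralizer in $K$ is $L_j$. It is consequently the unique minimal normal subgroup, so $L_j$ determines $m_j$ and $k_j$. We drop the subscripts on $m$ and $k$ when $j$ is fixed.

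**Step 2: the sets $\Delta_j$.** Let $\Delta_j=\{a:K_ja\ne L_ja\}$. This set is $K$-invariant. By (3) and (4),
$$|\Delta_j|\le2sm\log n.\tag{5}$$
For $a\in\Delta_j$, the group $A_m^k$ acts transitively and nontrivially on the $L_j$-orbits in $K_ja$. Any such action has degree at least $m$. So every $L_j$-orbit in $\Delta_j$ has size at most $2s\log n$.

**Step 3: the groups $U_j$.** If $a\notin\Delta_j$, its stabilizer in $K_j$ maps onto $K_j/L_j$. Thus $a$ is unaffected for the first projection $K_j\to A_m$. By Theorem 4.2, the subgroup of $K_j$ supported on $\Delta_j$ is not contained in $L_j$. This subgroup is normal in $K$.

Inside it, choose $U_j$ minimal among the normal subgroups of $K$ not contained in $L_j$. Then $U_jL_j=K_j$. Moreover, every proper subgroup of $U_j$ that is normal in $K$ lies in $L_j$.

We claim that
$$U_j\le L_i\qquad(i\ne j).\tag{6}$$
First, $U_j\le K_i$. Otherwise $U_j\cap K_i\le L_j$, which makes $A_{m_j}$ a section of $K/K_i\le\mathbb Z_2\wr S_{k_i}$. It would then be a section of $S_{k_i}$, which is impossible because $m_j>8+k_i$.

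Now suppose $U_j\not\le L_i$. Then $U_j/(U_j\cap L_i)$ is $K$-isomorphic to $K_i/L_i$, so it is a chief factor of $K$. We also have $U_j\cap L_i\le U_j\cap L_j<U_j$. The two intersections are therefore equal. The centralizer of this chief factor is then both $L_i$ and $L_j$, so $i=j$. This proves (6).

**Step 4: the subgroup $Q$.** The group $\Sigma_j=\langle(1\,2)\rangle\wr S_k$ is a complement to $A_m^k$ in $S_m\wr S_k$. Put
$$Q=\{g\in K:\ gL_j\in\Sigma_j\text{ for all }j\}.$$
Given $g\in K$, choose $u_j\in U_j$ with $gu_jL_j\in\Sigma_j$. By (6), $gu_1\cdots u_e\in Q$. Hence $K=QU_1\cdots U_e$.

Consider a large orbit $O$ with kernel $L_j$. By (4), its blocks have size at most $2s\log n/m^{k-1}$. These blocks are preserved by $Q\cap L_j$, and
$$[Q:Q\cap L_j]\le2^kk!\le2(2k)^{k-1}\le2m^{k-1}.$$
So the $Q$-orbits in $O$ have size at most $4s\log n$. All other $Q$-orbits lie in $K$-orbits of size $O(s\log^2n)$.

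**Step 5: the two cases.** If $m\le12s\log n$, then $L_j|_{\Delta_j}$ establishes (a), by (4) and Step 2.

Suppose $m>12s\log n$. Then (4) forces $k=1$, and (5) gives $|\Delta_j|<m^2/6<\binom m2$. For $a\in\Delta_j$, the stabilizer of $a$ in $K_j$ maps to a proper subgroup of $A_m$ of index at most $|\Delta_j|$. By Theorem 4.3, this image is the stabilizer of a unique point $\tau(a)\in[m]$.

Conjugating stabilizers shows that $\tau:\Delta_j\to[m]$ is $K$-equivariant. Its fibres are blocks of equal size $y=|\Delta_j|/m\le2s\log n$, and $U_j$ induces $A_m$ on them. Finally, $m>12s\log n\ge4y+4$. This is (b). ∎

We can now prove the main result.

**Theorem 4.10** (Universal backbone).

1. *For every $1\le s\le n$, there is a backbone $G_{N,q}$ of width $2^{O(s\log^4n)}$ that realizes, for every $H\le S_n$, a subgroup of $H$ of index at most $2^{n\log n/s}$.*
2. *There is a backbone $G_{N,q}$ of width $2^{O(\sqrt n\log^{5/2}n)}$ that realizes every subgroup of $S_n$.*

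*Proof.* Put $q=\lfloor2s\log n\rfloor!$, so that $q=2^{O(s\log^2n)}$. Given $H$, take $K=QU_1\cdots U_e$ from Theorem 4.9.

We first bound $\lambda_K(U_j)$. Let $E=K|_{\Delta_j}$, which contains $U_j$ as a normal subgroup. On two copies of $\Delta_j$, consider the group
$$\Gamma=\{(g,g')\in E\times E:\ g^{-1}g'\in U_j\}.$$
Add a directed perfect matching between two copies of $[n]\setminus\Delta_j$. Every pair $(g,g')$ in the resulting group satisfies $g'\in gU_j$. The group also contains every pair of elements of $K$ that agree modulo $U_j$. It therefore links any two homomorphisms that agree modulo $U_j$, and
$$\lambda_K(U_j)\le\sigma(\Gamma)+2n.$$

In case (a), let $E_0\le E$ be the given subgroup. Then $\Gamma\cap(E_0\times E_0)$ has index $2^{O(s\log^2n)}$ in $\Gamma$, and its orbits have size at most $2s\log n$. Lemma 4.7 and (2) give $\sigma(\Gamma)\le2^{O(s\log^3n)}$.

In case (b), Theorem 4.8 gives $T\le U_j$, and $T\times T$ is a subgroup of $\Gamma$ of index at most $(2nq^2)^2$. By Lemma 4.5,
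$$\sigma(\Gamma)\le2(2nq^2)^2\cdot6nq^2=2^{O(s\log^2n)}.$$

Let $U=U_1\cdots U_e$. Since $e\le n$, Lemma 4.6 now gives $\lambda_K(U)\le2^{O(s\log^3n)}$.

If $C\trianglelefteq Q$, then $CU\trianglelefteq K$, because $K=QU$. The function $C\mapsto\lambda_K(CU)$ is admissible on $Q$, since $(BU)(CU)=BCU$, and $[CU:BU]\le[C:B]$ for $B\le C$. Apply Lemma 4.7 to this function, with $b=O(s\log^2n)$. We obtain
$$\sigma(K)\le\lambda_K(QU)\le2^{O(s\log^4n)}\lambda_K(U)\le2^{O(s\log^4n)}.$$
Neither this bound nor $q$ depends on $H$. Lemma 4.4 proves the first statement.

By (2),
$$\log\sigma(H)\le1+\frac{n\log n}{s}+O(s\log^4n).$$
Taking $s=\max\{1,\sqrt n/\log^{3/2}n\}$ and applying Lemma 4.4 proves the second. ∎

### 4.6 Lower bounds

The first part below uses the familiar obstruction from $A_n$ (compare Maron et al., 2019).

**Proposition 4.11.** *Suppose $G\le S_w$ realizes every subgroup of $S_n$. If $G=S_w$, then $w\ge n!/2$. For arbitrary $G$, we have $w=\Omega(n^2/\log^2n)$.*

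*Proof.* Identify permutations with their matrices. If $M$ satisfies (1), then
$$H=\{h\in S_n:\ Mh=gM\text{ for some }g\in G\}.\tag{7}$$
Indeed, for $h\in H$, the cube is covered by the finitely many subspaces $\ker(Mh-gM)$, so one of them is $\mathbb R^n$. For the reverse inclusion, apply (1) to a point with distinct coordinates. In particular, $H$ preserves the multiset of rows of $M$.

Let $G=S_w$ and $H=A_n$. A row with two equal entries has the same orbit under $A_n$ as under $S_n$. If all rows were of this kind, (7) would give $H=S_n$. So some row has distinct entries, and its $n!/2$ images are all rows.

For general $G$, we may assume $w\le n^2$. Let $t=\lfloor n/2\rfloor$ and $d=\lfloor2\log n\rfloor+1$. Let $\mathbb F_2^t$ act by exchanging the two entries within each of $t$ disjoint pairs of coordinates.

A random subspace of dimension $\lfloor t/2\rfloor$ is orthogonal to a given nonzero vector with probability at most $2^{-\lfloor t/2\rfloor}$. Only $2^{O(\log^2n)}$ vectors have weight at most $d$. For large $n$, there are therefore $2^{\Omega(n^2)}$ subspaces $H$ that project onto every set of $d$ coordinates.

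For such an $H$, each row of $M$ has at most $w<2^d$ images. It therefore has unequal entries on fewer than $d$ pairs. For each row, record these pairs, the position of the larger entry in each, and the index of the first row in the same $\mathbb F_2^t$-orbit. This takes $O(w\log^2n)$ bits in total.

For every $h\in\mathbb F_2^t$, the record determines which rows of $Mh$ equal which rows of $M$. By (7), it determines $H$. Hence $w\log^2n=\Omega(n^2)$. ∎

## 5 DISCUSSION

### 5.1 Symmetric, Cyclic and Dihedral Subgroups

Familiar families need only polynomial width in this construction, with $q=1$. Pinning $n-k$ points gives $\sigma(S_k)=n$. Matching the $k$ moved points to a gate and pinning all remaining vertices gives $\sigma(A_k)\le2n$. Applying (2) to the trivial subgroup gives $\sigma(H)\le2n|H|$, which is at most $4n^2$ for $\mathbb Z_k$ and $D_{2k}$. Thus $G_{4n^2,1}$ realizes all these groups on any $k$ coordinates, whether or not $k$ divides $n$.

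### 5.2 Partial Symmetry at Smaller Width

Take $s=\log^cn$ in Theorem 4.10(1), for a fixed $c>1$ and large $n$. The width is then quasi-polynomial, and the realized subgroup $K\le H$ has index at most $2^{n/\log^{c-1}n}$. The model still contains every continuous $H$-invariant function, and it enforces exact invariance under $K$.

### 5.3 Limitations

We do not determine the optimal universal width. In particular, we do not know whether polynomial or quasi-polynomial width suffices for all subgroups. Our results concern representation: they bound the dimension of the backbone, and do not bound the cost of approximating $\phi$ or of finding $M$ from data. The main proof uses the classification of finite simple groups through Theorems 4.1 and 4.2.

## 6 CONCLUSION

A linear map followed by an invariant function can represent the invariant functions of any permutation subgroup, with no advance knowledge of its family. One explicit backbone does so exactly at width $2^{O(\sqrt n\log^{5/2}n)}$, whereas Deep Sets requires factorial width. Closing the gap to the nearly quadratic lower bound remains open.

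## References

- L. Babai (2016). Graph isomorphism in quasipolynomial time. *STOC*. Theorem numbering follows arXiv:1512.03547v2.
- L. Babai, W. M. Kantor and E. M. Luks (1983). Computational complexity and the classification of finite simple groups. *FOCS*.
- L. Babai, E. M. Luks and Á. Seress (1987). Permutation groups in NC. *STOC*.
- I. Z. Bouwer (1969). Section graphs for finite permutation groups. *Journal of Combinatorial Theory* 6.
- J. Bulín and M. Kompatscher (2023). Polynomial definability in constraint languages with few subpowers. arXiv:2305.01984.
- J.-Y. Cai, M. Fürer and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- J. D. Dixon and B. Mortimer (1996). *Permutation Groups*. Springer.
- A. Goel, D. Lim, H. Lawrence, S. Jegelka and N. Huang (2026). Any-subgroup equivariant networks via symmetry breaking. arXiv:2603.19486.
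- L. Jaffke, M. de Oliveira Oliveira and H. R. Tiwary (2020). Compressing permutation groups into grammars and polytopes. A graph embedding approach. arXiv:2001.05583.
- P. Karjol, R. Kashyap and Prathosh A. P. (2023). Neural discovery of permutation subgroups. *AISTATS*. arXiv:2309.05352.
- P. Karjol, R. Kashyap, A. Gopalan and Prathosh A. P. (2024). A unified framework for discovering discrete symmetries. *AISTATS*. arXiv:2309.02898.
- P. Kicki, M. Ozay and P. Skrzypczyński (2020). A computationally efficient neural network invariant to the action of symmetry subgroups. arXiv preprint.
- M. W. Liebeck (1983). On graphs whose full automorphism group is an alternating group or a finite classical group. *Proceedings of the London Mathematical Society* 47.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman (2019). On the universality of invariant networks. *ICML*.
- A. Maróti (2002). On the orders of primitive groups. *Journal of Algebra* 258.
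- C. M. Roney-Dougal and G. Tracey (2025). Subgroups of symmetric groups: enumeration and asymptotic properties. arXiv:2503.05416.
- A. Soleymani, B. Tahmasebi, P. Jaillet and S. Jegelka (2026). Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola (2017). Deep sets. *NeurIPS*.
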